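# A Short Proof of Linear Convergence for Adaptive Rank-One Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive rank-one matrix completion (AROMC), due to Wang, Li, So and Zoubir, fits a partially observed matrix by adding one basis vector at a time. Their main theorem states that the residual decays geometrically. It is set up with the Eckart-Young-Mirsky theorem, a global optimality theorem for matrix factorization, and an estimate for randomly sampled incoherent matrices. We give a proof that needs none of these and no singular values. If the inner problems are solved globally, the theorem follows by erasing one row or column of the residual. For the algorithm as it is actually run, with random starts and finitely many inner iterations, it follows from scalar least squares, a dimension count and a comparison of signs. The matrix and the observation pattern are arbitrary. The same least squares formula also gives an explicit mean square rate.**

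***Index Terms*—Matrix completion, rank-one pursuit, linear convergence, alternating minimization, random initialization**

## I. Introduction

Matrix completion is the task of filling in a matrix of which only some entries are known. It arises in recommendation, imaging and other fields where data are close to low rank [2]. Recovery guarantees are available for nuclear norm minimization [3] and for alternating minimization over two factors [4]. The former is costly for large matrices, while the latter takes the rank as an input.

Greedy methods instead raise the rank one step at a time [5]. Orthogonal rank-one matrix pursuit (OR1MP) [6] adds the top singular pair of the current residual and converges linearly. Yao and Kwok [7] give a shorter analysis, and Khanna *et al.* [8] extend the result to general dictionaries. Jiang *et al.* [9] study greedy pursuit with an $\ell_p$ loss. The analyses in [6]–[8] all require each new term to be optimal, or within a known factor of optimal, for a selection problem.

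AROMC [1] finds its new basis vector by alternating minimization from a random start. Theorem 1 of [1] asserts that its residuals satisfy

$$\|\boldsymbol R_p\|\le\beta^{p-1}\|\boldsymbol X\|_\Omega,\qquad p\ge1,\tag{1}$$

for some $0\le\beta<1$. The difficulty is that the inner problem is nonconvex. In preparation for (1), the authors of [1] introduce the Eckart-Young-Mirsky theorem, the global optimality theorem of Zhu *et al.* [10], and a proposition adapting the latter to incoherent matrices under Bernoulli sampling. (The version of [1] available to us omits the appendix, so this description is based on its main text.) Global optimality cannot be expected for all inputs, since rank-one approximation with missing data is already NP-hard [11].

Our observation is that (1) does not depend on where the inner iterations end, because the first one already does enough. We contribute the following.

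1) When global optimality is granted, we prove (1) in one line, with the constant known for OR1MP and without singular values.
2) We prove (1) without global optimality, for every matrix and every observation pattern. It holds with probability one over the random starts, and $\beta$ is not random.
3) We obtain a mean square rate that depends only on the number of observations per column.

Section II recalls the algorithm and the shortest earlier argument. Section III derives the inequalities that we use, and Section IV states the results, whose proofs are in the Appendix. Section V concludes. No result from the references is used in our proofs.

## II. Preliminaries

### A. Notations

The data matrix is $\boldsymbol X\in\mathbb R^{m\times n}$, and $\Omega$ is the nonempty set of observed positions. Setting the entries of $\boldsymbol A$ outside $\Omega$ to zero gives $\boldsymbol A_\Omega$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\boldsymbol A\|_\Omega=\|\boldsymbol A_\Omega\|$, and $\boldsymbol O$ for the zero matrix. The observed rows of column $j$ form the set $\mathcal I_j$, and $\boldsymbol g_{\mathcal I_j}$ is the corresponding subvector of $\boldsymbol g$. The sign pattern of a vector records which entries are positive, zero and negative. We take $0/0=0$ and $0^0=1$.

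### B. Related Works

AROMC begins with an empty basis $\overline{\boldsymbol U}_0$. Its $p$th outer iteration addresses

$$\min_{\boldsymbol u,\boldsymbol V}\ \big\|\boldsymbol X-[\overline{\boldsymbol U}_{p-1},\boldsymbol u]\boldsymbol V^T\big\|_\Omega^2,\qquad \boldsymbol u\in\mathbb R^m,\ \boldsymbol V\in\mathbb R^{n\times p}.\tag{2}$$

It sets $\boldsymbol u$ to a random vector $\boldsymbol g_p$ and then performs inner iterations. Each of these minimizes (2) first over $\boldsymbol V$ and then over $\boldsymbol u$, so the objective never increases. The final pair $(\overline{\boldsymbol u}_p,\boldsymbol V_p)$ defines

$$\overline{\boldsymbol U}_p=[\overline{\boldsymbol U}_{p-1},\overline{\boldsymbol u}_p],\qquad \boldsymbol R_{p+1}=(\boldsymbol X-\overline{\boldsymbol U}_p\boldsymbol V_p^T)_\Omega,\qquad \boldsymbol R_1=\boldsymbol X_\Omega.\tag{3}$$

We fix three details.

- *Starts.* No distribution is specified in [1]. We take the $\boldsymbol g_p$ to be independent, each lying in any given proper subspace with probability zero. Every distribution with a density qualifies.
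- *Ties.* A least squares (LS) problem with several solutions is assigned the one of minimum norm. This agrees with the formulas of [1] whenever they are defined.
- *Stopping.* In [1], the inner loop ends when the objective drops by less than $10^{-5}\|\boldsymbol X\|_\Omega^2$ between consecutive iterations. Our convergence proofs need only one completed inner iteration. The outer stopping rules merely truncate the sequence $\boldsymbol R_p$, so we ignore them.

The shortest earlier route to a bound like (1) that we know is that of [7], specialized to the square loss. If $(\sigma_1,\boldsymbol a,\boldsymbol b)$ is a top singular triple of a residual $\boldsymbol R$, then

$$\|\boldsymbol R-\sigma_1\boldsymbol a\boldsymbol b^T\|_\Omega^2\le\|\boldsymbol R-\sigma_1\boldsymbol a\boldsymbol b^T\|^2=\|\boldsymbol R\|^2-\sigma_1^2\le\Big(1-\frac1{\min(m,n)}\Big)\|\boldsymbol R\|^2.\tag{4}$$

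This rests on the singular value decomposition (SVD). To apply it to AROMC, one must also show that the inner loop does at least as well as the singular triple, which global optimality in (2) would guarantee.

## III. Proposed Approach

Suppose first that (2) is solved globally. Keeping the old weights and appending any pair $(\boldsymbol u,\boldsymbol v)$ is feasible, so $\|\boldsymbol R_{p+1}\|\le\|\boldsymbol R_p-\boldsymbol u\boldsymbol v^T\|_\Omega$. A single row or column of $\boldsymbol R_p$, padded with zeros, is an outer product, and subtracting it erases that row or column. Erasing the row of largest norm if $m\le n$, and the column of largest norm otherwise, gives

$$\|\boldsymbol R_{p+1}\|^2\le\Big(1-\frac1{\min(m,n)}\Big)\|\boldsymbol R_p\|^2.\tag{5}$$

This is the whole proof of (1) under global optimality.

To remove that premise, we examine the first inner iteration. Let $\boldsymbol R=\boldsymbol R_\Omega$ and $\boldsymbol g\in\mathbb R^m$. Fitting $\boldsymbol g\boldsymbol v^T$ to $\boldsymbol R$ on $\Omega$ is one scalar LS problem per column, with solution

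$$v_j=(\boldsymbol R^T\boldsymbol g)_j\big/\|\boldsymbol g_{\mathcal I_j}\|^2.\tag{6}$$

Substitution gives

$$\min_{\boldsymbol v}\|\boldsymbol R-\boldsymbol g\boldsymbol v^T\|_\Omega^2=\|\boldsymbol R\|^2-\sum_{j=1}^n\frac{(\boldsymbol R^T\boldsymbol g)_j^2}{\|\boldsymbol g_{\mathcal I_j}\|^2}\le\|\boldsymbol R\|^2-\frac{\|\boldsymbol R^T\boldsymbol g\|^2}{\|\boldsymbol g\|^2}.\tag{7}$$

Next, let $f(\boldsymbol U)=\min_{\boldsymbol V}\|\boldsymbol X-\boldsymbol U\boldsymbol V^T\|_\Omega^2$. This value depends only on the column space of $\boldsymbol U$, and it is zero when that space is $\mathbb R^m$. Keeping the old weights is again feasible, so

$$f([\boldsymbol U,\boldsymbol g])\le\min_{\boldsymbol v}\|\boldsymbol R-\boldsymbol g\boldsymbol v^T\|_\Omega^2\quad\text{for any }\boldsymbol R=(\boldsymbol X-\boldsymbol U\boldsymbol V^T)_\Omega.\tag{8}$$

Finally,

$$f(\overline{\boldsymbol U}_p)\le\|\boldsymbol R_{p+1}\|^2\le f([\overline{\boldsymbol U}_{p-1},\boldsymbol g_p])\le f(\overline{\boldsymbol U}_{p-1})\le\|\boldsymbol R_p\|^2.\tag{9}$$

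The second inequality holds because the first update of $\boldsymbol V$ attains $f([\overline{\boldsymbol U}_{p-1},\boldsymbol g_p])$ and later updates do not increase the objective. The other three follow from the definition of $f$.

## IV. Theoretical Analysis

### A. Basic Properties

By (9), the residual norms are nonincreasing. Two more facts give (1). The first is that the residual cannot stay nonzero for long.

**Proposition 1.** *With probability one, $\boldsymbol R_{m+1}=\boldsymbol O$.*

The second is that the first outer iteration removes a fixed fraction of the residual, even from a poor start.

**Proposition 2.** *If $\boldsymbol X_\Omega\ne\boldsymbol O$, there is $0\le\rho<1$, depending only on $\boldsymbol X_\Omega$, such that $\|\boldsymbol R_2\|\le\rho\|\boldsymbol X\|_\Omega$ whenever $(\boldsymbol X_\Omega)^T\boldsymbol g_1\ne\mathbf 0$.*

Taking $\beta=\rho^{1/m}$ yields the theorem of [1].

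**Theorem 1.** *For every $\boldsymbol X$ and $\Omega$ there is $0\le\beta<1$, depending only on $\boldsymbol X_\Omega$, such that with probability one AROMC satisfies*

$$\|\boldsymbol R_p\|\le\beta^{p-1}\|\boldsymbol X\|_\Omega\qquad\text{for all }p\ge1.$$

*On every run that solves each problem (2) globally, the bound holds with $\beta=\sqrt{1-1/\min(m,n)}$.*

**Remark 1.** The ingredients have classical precedents. Selecting the largest column is the pivoting rule of Businger and Golub [12], and the constant in (5) is that of OR1MP [6]. Termination by a dimension count is familiar from orthogonal matching pursuit [13], [8], and independence of the AROMC basis vectors is stated in [1]. Proposition 2 uses Stewart's observation [14] that positive diagonal rescalings of a subspace stay a fixed angle away from its orthogonal complement. We prove the form we need. What we add is their application to the first inner iteration, which makes global optimality unnecessary.

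### B. Comparison of Convergence Rates

The constant $\rho^{1/m}$ may be close to one. Averaging (7) over the start, as in the analysis of random pursuit [15], gives a rate that does not depend on the entries of $\boldsymbol X$.

**Theorem 2.** *Suppose that the entries of each $\boldsymbol g_p$ are independent with a common density symmetric about zero, such as the standard Gaussian. With $d=\max_j|\mathcal I_j|$,*

$$\mathrm E\|\boldsymbol R_p\|^2\le(1-1/d)^{p-1}\|\boldsymbol X\|_\Omega^2,\qquad p\ge1.$$

By Markov's inequality, for $\epsilon,\gamma\in(0,1)$, a relative residual of at most $\epsilon$ is reached within $\lceil d\ln(1/(\gamma\epsilon^2))\rceil$ outer iterations with probability at least $1-\gamma$. When $d<\min(m,n)$, this mean square factor is smaller than the factor in (4).

**Remark 2.** The first assertion of Theorem 1 needs both of its qualifications. The exceptional null set is needed because $(\boldsymbol X_\Omega)^T\boldsymbol g_1=\mathbf 0$ makes both updates return zero, so that $\boldsymbol R_2=\boldsymbol R_1$.

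To see that $\beta$ must depend on the data, let $\boldsymbol X=\operatorname{diag}(1,t)$ be fully observed, with $0<t<1/2$. From $\boldsymbol g_1=(0,1)^T$, every inner iteration returns $\boldsymbol u=(0,1)^T$ and $\boldsymbol v=(0,t)^T$, with objective $1$. The first two inner iterations are continuous in $\boldsymbol g_1$ near this point. Hence, on a set of starts of positive Gaussian probability, the inner loop of [1] stops by its second iteration with $\|\boldsymbol R_2\|^2>1-t^2$. This forces $\beta^2>(1-t^2)/(1+t^2)$, which tends to one as $t\to0$. The minimum of (2) is at most $t^2$, so these runs are not globally optimal and (4) does not cover them.

**Remark 3.** The explicit constant of Theorem 1 can be secured by changing the start. Let $\boldsymbol g_p$ be the left factor of the outer product erased in (5). Then (8) and (9) give (5) on every run, without global optimality.

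## V. Conclusion

The linear convergence of AROMC is a consequence of its first inner iteration. The proof requires no SVD, no theory of nonconvex landscapes, no incoherence and no sampling model. If global optimality is granted, it reduces to erasing one row or column. Like the original theorem, our results concern the fit to the observed entries and make no claim about the unobserved ones.

## Appendix

### A. Proof of Proposition 1

Let $\boldsymbol E$ be the LS residual, zero outside $\Omega$, that attains $f(\overline{\boldsymbol U}_{p-1})$. It is determined before $\boldsymbol g_p$ is drawn. If $\boldsymbol E\ne\boldsymbol O$, then $\boldsymbol E^T\boldsymbol g_p\ne\mathbf 0$ with probability one. By (7) and (8) with $\boldsymbol R=\boldsymbol E$, the following therefore holds almost surely: for every $p\le m$ with $f(\overline{\boldsymbol U}_{p-1})>0$, the third inequality in (9) is strict.

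On this event, suppose that $\boldsymbol R_{m+1}\ne\boldsymbol O$. Then (9) gives $f(\overline{\boldsymbol U}_{p-1})\ge\|\boldsymbol R_{m+1}\|^2>0$ for all $p\le m$, and hence

$$f(\overline{\boldsymbol U}_0)>\cdots>f(\overline{\boldsymbol U}_{m-1})>f([\overline{\boldsymbol U}_{m-1},\boldsymbol g_m])>0.$$

These $m+1$ column spaces are nested and distinct, so the last is $\mathbb R^m$. There $f$ is zero, a contradiction. ∎

### B. Proof of Proposition 2

Write $\boldsymbol A=\boldsymbol X_\Omega$. The nonzero vectors of the form $\boldsymbol A^T\boldsymbol h$ have finitely many sign patterns. For each such pattern, fix one $\boldsymbol h$ that produces it, scaled so that all nonzero entries of $\boldsymbol A^T\boldsymbol h$ have modulus at least one. Let $C$ be the largest norm of these vectors $\boldsymbol h$. It depends only on $\boldsymbol A$.

By (6), the first weight vector $\boldsymbol v$ has the sign pattern of $\boldsymbol A^T\boldsymbol g_1\ne\mathbf 0$. For the $\boldsymbol h$ fixed for this pattern,

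$$C\|\boldsymbol A\boldsymbol v\|\ge\boldsymbol h^T\boldsymbol A\boldsymbol v\ge\sum_j|v_j|\ge\|\boldsymbol v\|.$$

The next update minimizes over $\boldsymbol u$. By (7) with rows and columns exchanged,

$$\|\boldsymbol R_2\|^2\le\min_{\boldsymbol u}\|\boldsymbol A-\boldsymbol u\boldsymbol v^T\|_\Omega^2\le\|\boldsymbol A\|^2-\frac{\|\boldsymbol A\boldsymbol v\|^2}{\|\boldsymbol v\|^2}\le\|\boldsymbol A\|^2-C^{-2}.$$

Take $\rho=\sqrt{1-(C\|\boldsymbol A\|)^{-2}}$. ∎

### C. Proof of Theorem 1

If $\boldsymbol X_\Omega=\boldsymbol O$, all residuals vanish by (9). Otherwise put $\beta=\rho^{1/m}$, and note that $(\boldsymbol X_\Omega)^T\boldsymbol g_1\ne\mathbf 0$ almost surely. For $p=1$, the bound is an equality. For $2\le p\le m$, (9) and Proposition 2 give

$$\|\boldsymbol R_p\|\le\|\boldsymbol R_2\|\le\beta^m\|\boldsymbol X\|_\Omega\le\beta^{p-1}\|\boldsymbol X\|_\Omega.$$

For $p>m$, (9) and Proposition 1 give $\boldsymbol R_p=\boldsymbol O$. The second assertion is (5), iterated. ∎

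### D. Proof of Theorem 2

Condition on $\boldsymbol g_1,\dots,\boldsymbol g_{p-1}$, which fixes $\boldsymbol R_p$. For nonempty $\mathcal I_j$, let $\boldsymbol r_j$ be the observed part of column $j$ of $\boldsymbol R_p$, and let $\boldsymbol q_j$ be $(\boldsymbol g_p)_{\mathcal I_j}$ scaled to unit length. Sign changes and permutations of coordinates preserve the distribution of $\boldsymbol q_j$, so $\mathrm E[\boldsymbol q_j\boldsymbol q_j^T]=\boldsymbol I/|\mathcal I_j|$. By (9), (8) and the equality in (7),

$$\mathrm E\|\boldsymbol R_{p+1}\|^2\le\|\boldsymbol R_p\|^2-\sum_j\mathrm E(\boldsymbol q_j^T\boldsymbol r_j)^2=\|\boldsymbol R_p\|^2-\sum_j\frac{\|\boldsymbol r_j\|^2}{|\mathcal I_j|}\le\Big(1-\frac1d\Big)\|\boldsymbol R_p\|^2.$$

Average over the earlier starts and iterate. ∎
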